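# Covariance Subsampling Is Optimal: The Number of Stages Needed for Least Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Uluru* estimator of Dhillon, Lu, Foster and Ungar fits a linear regression on $m$ subsampled rows and corrects it once with the gradient of the remaining data. Its risk is of order $\sigma^2(p/n+(p/m)^2)$, and running it for $k$ stages replaces the exponent $2$ by $k$. We prove that this tradeoff cannot be improved. Split $n$ i.i.d. Gaussian observations into blocks of $b\le p/4$ rows, and let the blocks publish arbitrary messages, $mp$ bits in total, over $k$ adaptive stages. For every fixed $k$ and $m\ge\max\{p,n/b,\sqrt{nb}\}$, the minimax risk is $\sigma^2(p/n+(p/m)^k)$, up to logarithmic factors in the risk and the budget. In this range, the accuracy of ordinary least squares therefore costs about $p^2(n/p)^{1/k}$ bits. The blocks may reuse their data and have unlimited computing power. The condition $m\ge\sqrt{nb}$ is necessary: below it we give a two-stage estimator that beats *Uluru*'s rate.

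## 1 Introduction

Ordinary least squares (OLS) on $n$ observations of $p$ covariates has risk of order $\sigma^2p/n$. Its expensive ingredient is the covariance matrix $\mathbf X^\top\mathbf X$. Dhillon, Lu, Foster and Ungar [1] showed that this matrix can be taken from a subsample, provided the gradient is taken from all the data. Their two-stage estimator, *Uluru*, matches OLS once the sampled fraction of rows exceeds $\sqrt{p/n}$. Their single-stage estimators, Full Subsampling (FS) and Covariance Subsampling (CovS), have no comparable guarantee for strong signals.

A rough covariance matrix followed by a few exact gradients is now a standard design in sketching and distributed estimation [2, 3, 4]. With $m$ rows in the rough matrix, it takes about $\log(n/p)/\log(m/p)$ stages. Is that number forced by the problem? A summary of the data need not consist of rows and gradients, and some other summary might save a stage. The lower bounds on rounds that we know of restrict the algorithm, use specially constructed data, or only separate one round from many (Section 5).

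This paper answers the question for the Gaussian linear model. It makes two main contributions.

1. **A tight tradeoff between stages and summary size.** We prove lower bounds for every number of stages, valid for all ways of summarizing small blocks of data. They show that *Uluru*'s threshold $\sqrt{p/n}$ is optimal among two-stage methods, and that each further stage gains exactly one factor of $p/m$. They also give i.i.d. Gaussian problems, with condition number at most $3$, that require $\Theta(\log p/\log\log p)$ rounds of communication.

2. **Every summary behaves like a subsample plus matrix–vector products.** For an arbitrary scheme we construct, before each stage, a subspace of "queried" directions. Outside this subspace, the score of the whole transcript is about as small as the score of $m$ raw rows. This holds even when the transcript is polynomially longer than the covariance matrix itself.

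Section 2 defines the model, Section 3 describes the algorithms, and Section 4 states the results. Complete proofs are in the Supplementary Material at the end.

## 2 Notation and Preliminaries

The rows of the $n\times p$ matrix $\mathbf X$ are i.i.d. $\mathcal N(0,\Sigma)$, and
$$\mathbf Y=\mathbf Xw_0+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),$$
with $\epsilon$ independent of $\mathbf X$. The noise level $\sigma$ is known. The unknown parameters satisfy
$$\tfrac12I\preceq\Sigma\preceq\tfrac32I,\qquad \|w_0\|^2\le\rho. \tag{1}$$
The risk of $\widehat w$ is $\mathbb E(\widehat w-w_0)^\top\Sigma(\widehat w-w_0)$, which is within a factor $2$ of $\mathbb E\|\widehat w-w_0\|^2$.

Norms are Euclidean or spectral unless marked $F$ for Frobenius. The letters $c,C$ denote positive absolute constants that may change from line to line, and $L=\ln n$. Throughout, $p\ge C$, $Cp\le n\le e^{\sqrt p}$ and $0<\rho\le n^2\sigma^2$.

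### 2.1 Multi-stage schemes

The observations are divided into $N=n/b$ blocks $(\mathbf X_i,\mathbf Y_i)$ of $b\le p/4$ rows each. A block may be a batch of records or the data held by one machine.

**Definition 1.** In stage $s$ of a *$k$-stage scheme*, all blocks simultaneously publish bit strings. Each string is an arbitrary measurable function of the block's data and of the transcript $T_{s-1}$ of all earlier stages. The lengths of the strings are determined by $T_{s-1}$. The scheme has *budget $m$* if the total length, over all blocks and stages, never exceeds $mp$ bits. The estimate is a function of $T_k$. Randomization is allowed.

We write $\mathcal R_k(m)$ for the minimax risk of such schemes over the class (1).

One row costs $O(pL)$ bits to publish, so $m$ is a subsample size up to a logarithm. The condition $m\ge n/b$ means, again up to a logarithm, that every block can afford one vector in $\mathbb R^p$. Each block sees the entire past transcript, so instructions broadcast by a coordinator are free.

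## 3 Two subsampling algorithms

Both algorithms first publish $n_{\rm subs}$ rows. These give the sample covariance matrix $\widehat\Sigma_{\rm subs}$ and the least squares fit $\widehat w_{FS}$ of the subsample.

**$k$-stage Uluru.** This repeats the correction of [1] using all the rows, as in [2].

> **Algorithm 1**
>
> 1. Stage 1: publish the subsample. If $\rho\ge\sigma^2$, set $\widehat w_1=\widehat w_{FS}$. Otherwise each block also publishes $\mathbf X_i^\top\mathbf Y_i$, and $\widehat w_1=\widehat\Sigma_{\rm subs}^{-1}\mathbf X^\top\mathbf Y/n$ is the CovS estimate.
> 2. Stage $s=2,\dots,k$: block $i$ publishes $g_i=\mathbf X_i^\top(\mathbf Y_i-\mathbf X_i\widehat w_{s-1})$. Set $\widehat w_s=\widehat w_{s-1}+\widehat\Sigma_{\rm subs}^{-1}\sum_ig_i/n$.
> 3. Return $\widehat w_k$.

**Second-order Uluru.** A large block can use half of its rows to correct the step computed from the other half.

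> **Algorithm 2**
>
> 1. Stage 1: publish the subsample.
> 2. Stage 2: each block containing no subsampled row takes disjoint parts $(\mathbf X',\mathbf Y')$ and $(\mathbf X'',\mathbf Y'')$ of $h=\lfloor b/2\rfloor$ rows. It computes
> $$g=\widehat\Sigma_{\rm subs}^{-1}\mathbf X'^\top(\mathbf Y'-\mathbf X'\widehat w_{FS})/h,\qquad A=\mathbf X''^\top\mathbf X''/h,$$
> and publishes $2g-\widehat\Sigma_{\rm subs}^{-1}Ag$.
> 3. Return $\widehat w_{FS}$ plus the average of the published vectors.

Published numbers are rounded to $O(L)$ bits, and the output is projected onto the ball $\|w\|^2\le\rho$.

## 4 Theory

### 4.1 Lower bounds

The main theorem concerns signals whose coordinates may be of the order of the noise.

**Theorem 1.** *Let $\rho\ge20p\sigma^2$ and $m\ge\max\{p,\ n/b,\ \sqrt{nb}\}$. For every $k\ge1$,*
$$\mathcal R_k(m)\ \ge\ c\,\sigma^2\left[\frac pn+\Big(\frac{p}{Ck^4L^2m}\Big)^k\right].$$

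For smaller blocks we also obtain the dependence on signal strength.

**Theorem 2.** *Let $m\ge\max\{p,\ nb/p\}$. For every $\rho$ and every $k\ge1$,*
$$\mathcal R_k(m)\ \ge\ c\min\Big\{\rho,\frac{\sigma^2p}{n}\Big\}+\frac cL\min\{\rho,\sigma^2\}\Big(\frac{p}{Ck^4L^2m}\Big)^k.$$

**Remark 1.** Since $\mathcal R_k(m)$ is nonincreasing in $m$, a budget that violates a hypothesis may be replaced by the smallest one that satisfies it. The lower bounds also apply to any larger class of designs, such as the sub-Gaussian class of [1].

### 4.2 Upper bounds

**Theorem 3.** *If $m\ge CL(p+kn/b)$, Algorithm 1 gives*
$$\mathcal R_k(m)\le C\frac{\sigma^2p}{n}+C\min\{\rho,\sigma^2\}\Big(\frac{CLp}{m}\Big)^k.$$

**Theorem 4.** *If $b\ge2$ and $m\ge CL(p+n/b)$, Algorithm 2 gives*
$$\mathcal R_2(m)\le C\sigma^2\left[\Big(\frac{Lp}{m}\Big)^3+\frac{p^2}{nb}\right].$$

**Remark 2.** Theorem 3 is the standard analysis of a preconditioned iteration. It is included to show that the lower bounds are tight.

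**Remark 3.** Theorem 4 shows that the hypothesis $m\ge\sqrt{nb}$ in Theorem 1 is necessary. If $m/p$ and $\sqrt{nb}/m$ are both positive powers of $p$, Algorithm 2 beats $\sigma^2(p/m)^2$ by a power of $p$. For $m^2\le nb\le m^3/p$, it is itself optimal up to logarithms, by Theorem 1 with budget $\sqrt{nb}$.

### 4.3 What an arbitrary scheme can learn

The lower bounds rest on the following theorem. The *score* of an observation is the gradient of its log-likelihood with respect to the covariance matrix of a row. The score of $j\ge p$ raw rows has spectral norm of order $\sqrt{jp}$.

**Theorem 5.** *Fix a deterministic $k$-stage scheme with budget $m\ge\max\{p,\sqrt{nb}\}$, and a vector $\theta\in\mathbb R^p$. Suppose the rows $(x,\ y-\theta^\top x)$ are i.i.d. $\mathcal N(0,S)$ with $\frac14I\preceq S\preceq2I$.*

*One can couple the data with an auxiliary sample, called the pilot, and define subspaces $U_1\subseteq\dots\subseteq U_k\subseteq\mathbb R^p$ with the following properties. Write $\mathcal H_s$ for the pilot together with $T_s$, and $Q_s$ for the projector onto $U_s^\perp$.*

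1. *$U_s$ is a function of $\theta$ and $\mathcal H_{s-1}$, and this function does not depend on $S$.*
2. *$\mathbb P(\dim U_k\le p/2)\ge0.9$.*
3. *Let $\Xi_s$ be the score of $\mathcal H_s$, with leading $p\times p$ block $\Xi_s^{XX}$ and last diagonal entry $\Xi_s^{YY}$. For $1\le s\le k$,*
$$\mathbb E\|Q_s\Xi_s^{XX}Q_s\|\le Ck^2L\sqrt{mp},\qquad \mathbb E|\Xi_s^{YY}|\le C\sqrt n.$$

The pilot is used only in the analysis. The theorem allows stage $s$ to measure $\Sigma u$ accurately for $u\in U_s$, as a gradient does. But $U_s$ is fixed before that stage begins, and on $U_s^\perp$ the scheme has only the precision of a subsample. We deduce that the distance from $w_0-\theta$ to $U_s$ can shrink by only about $\sqrt{p/m}$ per stage.

### 4.4 Discussion

In this subsection $\rho\ge20p\sigma^2$. Applying Theorem 1 with $k=2$ and budget $\max\{m,\sqrt{nb}\}$ gives the following.

**Corollary 1 (Uluru's threshold).** *Let $t\ge1$, $b\le p/t$ and $\max\{p,n/b\}\le m\le\sqrt{np/t}$. Then*
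$$\mathcal R_2(m)\ge c\,tL^{-4}\,\sigma^2p/n.$$

So for blocks up to $p/\mathrm{polylog}(n)$ rows, two stages match OLS only if $m/n$ is at least $\sqrt{p/n}$, up to logarithms. This is the threshold in Eq. 7 of [1]. When the budget is polylogarithmically many vectors per block, it reads $n\gtrsim pb^2$. For the largest such blocks it becomes the condition $n\gtrsim p^3$ of [1, Section 5.1].

**Corollary 2 (Every stage helps).** *Take $p$ blocks of $\sqrt p$ rows each.*

1. *For fixed $k$, the number of bits needed for risk $O(\sigma^2p/n)$ is $p^{2+1/(2k)}$, up to logarithmic factors.*
2. *With $p^2L^3$ bits, the number of stages needed is $\Theta(\log p/\log\log p)$.*

*Proof.* Here $n/b=\sqrt{nb}=p$ and $p/n=p^{-1/2}$. Theorem 1 requires $(Ck^4L^2m/p)^k\ge c\sqrt p$ for $m\ge p$, and smaller budgets are covered by monotonicity. By Theorem 3, it suffices that $m\ge CLkp$ and $(m/(CLp))^k\ge\sqrt p$. Solve these conditions for $m$, and then for $k$ with $m=pL^3$. $\square$

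| Method | Stages | Risk beyond $\sigma^2p/n$ | Matching lower bound |
|---|---|---|---|
| FS | 1 | $\sigma^2p/m$ | Theorem 1 |
| CovS | 1 | $\rho\,p/m$ | Theorem 2, for $\rho\le\sigma^2$ |
| Uluru | 2 | $\sigma^2(p/m)^2$ | Theorem 1 |
| $k$-stage Uluru | $k$ | $\min\{\rho,\sigma^2\}(p/m)^k$ | Theorems 1 and 2 |
| Second-order Uluru | 2 | $\sigma^2((p/m)^3+p^2/(nb))$ | Remark 3 |

*Table 1: Rates up to logarithms. Each row is under the hypotheses of the cited result.*

These results bound information and adaptivity; they are not lower bounds on running time. They also require small blocks. If $b\ge2p$, averaging the blocks' own OLS fits already attains the OLS rate in one stage [5]. For $m<\sqrt{nb}$ we do not determine the risk in general.

## 5 Related Work

FS, CovS and *Uluru* are from [1], which proves upper bounds only. Repeated correction is analyzed in [2, 3, 4], and [2] also shows that a single linear sketch is statistically suboptimal. Algorithm 2 estimates one more term of a Neumann series from independent rows, an idea used in [6].

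The closest question about rounds is that of Arjevani and Shamir [7]. Their multi-round bounds assume a structural form for the local updates, and their hard instances are not i.i.d. samples. Simchowitz, El Alaoui and Recht [8] and Braverman et al. [9] prove lower bounds for algorithms restricted to matrix–vector queries. Theorem 5 lets us argue in their spirit about arbitrary messages.

The communication bounds of [10, 11, 12] allow arbitrary messages, but do not give a tradeoff over the number of rounds. Dagan and Feldman [13] separate interactive from noninteractive learning. Hierarchies over all $k$ are classical for pointer chasing [14]. To our knowledge, Theorem 1 is the first tight hierarchy of this kind for Gaussian linear regression with i.i.d. data.

Several proof ideas come from earlier work:

- Bounding the score of a message by its length follows Barnes, Han and Özgür [12].
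- Writing the score of a sum as a conditional expectation of the score of one summand goes back to Stam and Blachman [15].
- Our integration by parts is a version of the van Trees inequality [16], with the test field of Hardy's inequality.
- Lemma 5 uses independent posterior draws. These also appear in a recent memory lower bound for noiseless regression [17], which continues the work of [18].

The main new ingredient is the construction of the subspaces $U_s$. It uses a matrix potential whose predictable increments are bounded even when blocks reuse their data, and can therefore be estimated from a few blocks.

## 6 Conclusion

For Gaussian regression on small blocks of data, a subsampled covariance matrix followed by exact gradients is optimal for every fixed number of stages, up to logarithms. *Uluru*'s sampling threshold is therefore a property of the estimation problem. Higher-order local corrections begin to help at block size $b\approx m^2/n$. Determining the full tradeoff above that size remains open.

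---

# Supplementary Material

We rescale so that $\sigma=1$. Section A collects tools, Section B proves Theorem 5, Section C proves the lower bounds, and Section D proves the upper bounds.

## A Random matrices and entropy

**Lemma 1** ([19, Theorem 5.1]). *Let $A_i$ be independent random symmetric $p\times p$ matrices, and let $C_p=4(1+2\lceil\ln p\rceil)$.*

*(a) If $A_i\succeq0$, then*
$$\Big(\mathbb E\Big\|\sum A_i\Big\|\Big)^{1/2}\le\Big\|\sum\mathbb EA_i\Big\|^{1/2}+\big(C_p\,\mathbb E\max\|A_i\|\big)^{1/2}.$$

*(b) If $\mathbb EA_i=0$, then*
$$\Big(\mathbb E\Big\|\sum A_i\Big\|^2\Big)^{1/2}\le\Big(C_p\Big\|\sum\mathbb EA_i^2\Big\|\Big)^{1/2}+C_p\big(\mathbb E\max\|A_i\|^2\big)^{1/2}.$$

**Lemma 2** (Matrix Chernoff [20]). *If independent $p\times p$ matrices satisfy $0\preceq A_i\preceq tI$ and $\sum\mathbb EA_i=I$, then $\sum A_i\succeq I/2$ with failure probability at most $pe^{-1/(8t)}$.*

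**Lemma 3** ([21]). *For $j\ge d$, the singular values of a standard Gaussian $j\times d$ matrix lie within $\sqrt d+t$ of $\sqrt j$, with failure probability at most $2e^{-t^2/2}$.*

*If $Z$ has any number $j$ of i.i.d. $\mathcal N(0,S)$ rows in $\mathbb R^d$ and $\|S\|\le2$, then $\|Z^\top Z-jS\|\le C(\sqrt{jd}+d)$. This holds in expectation, and also with failure probability at most $2e^{-d}$.*

Our potential is the following function of a matrix $K\succeq0$:
$$f(K)=(K-bI)^2(K+bI)^{-1}=K-3bI+4b^2(K+bI)^{-1}. \tag{2}$$
It satisfies $f(K)\succeq0$, $f(bI)=0$ and $\|f(K)\|\le\max\{\|K\|,b\}$.

**Lemma 4.** *(a) Let $G$ be a standard Gaussian $b\times p$ matrix, let $\mathcal A$ be a set of Gaussian measure $\pi>0$, and let $K=\mathbb E[G^\top G\mid G\in\mathcal A]$. Then $\operatorname{tr}f(K)\le4\ln(1/\pi)$.*

*(b) Suppose $\mathbb Ee^{\langle u,\xi\rangle}\le e^{t^2\|u\|^2/2}$ for all $u$, and $M$ takes at most $2^B$ values. Then $\mathbb E\|\mathbb E[\xi\mid M]\|^2\le2t^2B$.*

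*Proof.* (a) Let $\nu$ be the conditional law of $G$ and $\nu_0$ its unconditional law. Let $\nu_1$ have i.i.d. $\mathcal N(0,K/b)$ rows. If $x_j$ are the eigenvalues of $K/b$, then
$$\ln\frac1\pi=\mathrm{KL}(\nu\|\nu_0)\ge\mathbb E_\nu\ln\frac{d\nu_1}{d\nu_0}=\frac b2\sum_j(x_j-1-\ln x_j).$$
Now use $x-1-\ln x=\int_1^x\frac{u-1}{u}\,du\ge\frac{(x-1)^2}{2(x+1)}$.

(b) Suppose a value of $M$ has probability $\pi$ and gives conditional mean $\bar\xi$. Jensen's inequality gives $\pi e^{\langle u,\bar\xi\rangle}\le e^{t^2\|u\|^2/2}$. Taking $u=\bar\xi/t^2$ yields $\|\bar\xi\|^2\le2t^2\ln(1/\pi)$. Average over the values of $M$. $\square$

## B Proof of Theorem 5

### B.1 The pilot and the score

Let $Z_i=[\mathbf X_i,\ \mathbf Y_i-\mathbf X_i\theta]$. Since $\theta$ is fixed, $Z_i$ determines the data of block $i$. Realize it as
$$Z_i=\widetilde Z_i+8^{-1/2}[G_i,\ 0].$$
Here $G_i$ is a standard Gaussian $b\times p$ matrix. Independently, $\widetilde Z_i$ has i.i.d. Gaussian rows with covariance $\widetilde S=S-\frac18\operatorname{diag}(I_p,0)\succeq\frac18I$.

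Independently of the data, put each block in a set $\mathcal J$ with probability
$$q=\min\{1,\ 2bL/m\}.$$
The *pilot* consists of $\mathcal J$ and $(\widetilde Z_i)_{i\in\mathcal J}$. Its score is
$$\Xi_0=\tfrac12\sum_{i\in\mathcal J}\widetilde S^{-1}(\widetilde Z_i^\top\widetilde Z_i-b\widetilde S)\widetilde S^{-1}.$$
By Lemma 3 and $nb\le m^2$,
$$\mathbb E\|\Xi_0\|\le C(\sqrt{qnp}+p)\le C\sqrt{mpL}. \tag{3}$$

For each value of $T_s$, the event that this value occurs has the form $\bigcap_i\{Z_i\in\mathcal A_{i,s}\}$. The set $\mathcal A_{i,s}$ consists of the data on which block $i$, shown the recorded history, would send its recorded messages. It depends only on $\theta$, $T_{s-1}$ and that block's message in stage $s$.

Let $\mathcal F_s$ be generated by $\mathcal J$, all the $\widetilde Z_i$, and $T_s$. Given $\mathcal F_s$, the $G_i$ are independent, and $G_i$ is a standard Gaussian conditioned on $\widetilde Z_i+8^{-1/2}[G_i,0]\in\mathcal A_{i,s}$. **This conditional law does not involve $S$.** Define the matrix martingales
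$$K_{i,s}=\mathbb E[G_i^\top G_i\mid\mathcal F_s],\qquad K_{i,0}=bI.$$
Given $\mathcal F_{s-1}$, the matrix $K_{i,s}$ depends only on the new message of block $i$. The matrices $K_{i,s}$ are therefore conditionally independent across $i$.

Up to factors free of $S$, the likelihood of $\mathcal H_s$ is the density of the pilot times $\prod_{i\notin\mathcal J}\mathbb P_S(Z_i\in\mathcal A_{i,s})$. Adding $\Delta$ to the leading block of $S$ has the same effect on the law of $Z_i$ as giving the rows of $G_i$ covariance $I+8\Delta$. Differentiating in this second form gives
$$\Xi_s^{XX}=\Xi_0^{XX}+4\,\mathbb E\Big[\sum_{i\notin\mathcal J}(K_{i,s}-bI)\ \Big|\ \mathcal H_s\Big]. \tag{4}$$

Also, $\Xi_s$ is the conditional expectation, given $\mathcal H_s$, of the score of all the $\widetilde Z_i$. Each entry of that score has mean zero and variance at most $Cn$. This proves the bound on $\Xi_s^{YY}$.

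### B.2 The subspaces

Define
$$R_{i,s}=\mathbb E[f(K_{i,s})\mid\mathcal F_{s-1}]-f(K_{i,s-1}),\qquad R_s=\sum_iR_{i,s}.$$
The linear term in (2) cancels by the martingale property, so
$$R_{i,s}=4b^2\Big(\mathbb E[(K_{i,s}+bI)^{-1}\mid\mathcal F_{s-1}]-(K_{i,s-1}+bI)^{-1}\Big).$$
Matrix inversion is operator convex, and $K_{i,s}\succeq0$. Hence, whatever the block has published before,
$$0\preceq R_{i,s}\preceq4bI. \tag{5}$$
Moreover, $R_{i,s}$ is a function of $\theta$, $T_{s-1}$ and $\widetilde Z_i$ alone.

The Gaussian measures of the final conditioning sets multiply to $\mathbb P(T_k\mid\mathcal F_0)$. There are at most $2^{mp}$ transcripts, so Lemma 4(a) gives
$$\sum_{s=1}^k\mathbb E\operatorname{tr}R_s=\sum_i\mathbb E\operatorname{tr}f(K_{i,k})\le4\,\mathbb E\ln\frac1{\mathbb P(T_k\mid\mathcal F_0)}\le3mp. \tag{6}$$

Set $\lambda=60m$ and $\widehat R_s=q^{-1}\sum_{i\in\mathcal J}R_{i,s}$. Starting from $U_0=\{0\}$, let $U_s$ be the span of $U_{s-1}$ and the eigenvectors of $\widehat R_s$ with eigenvalue above $\lambda$. Property 1 holds by construction.

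The set $\mathcal J$ is independent of all the $R_{i,s}$. By (6),
$$\mathbb E\dim U_k\le\lambda^{-1}\sum_s\mathbb E\operatorname{tr}\widehat R_s\le p/20.$$
Markov's inequality gives Property 2.

We next show that
$$\mathbb E\|Q_sR_sQ_s\|\le Cm. \tag{7}$$
If $q=1$, this is immediate. Otherwise condition on all the $\widetilde Z_i$ and $G_i$, and put $A=R_s+\lambda I$. By (5), the independent matrices
$$q^{-1}\mathbf 1_{i\in\mathcal J}\,A^{-1/2}R_{i,s}A^{-1/2}$$
have norm at most $4b/(q\lambda)=1/(30L)$. Add the deterministic matrix $\lambda A^{-1}$, divided into pieces that obey the same bound. The means now sum to $I$.

By Lemma 2, $\widehat R_s+\lambda I\succeq A/2$ with failure probability at most $n^{-2}$. On this event $Q_sR_sQ_s\preceq3\lambda I$, because $Q_s\widehat R_sQ_s\preceq\lambda I$. Off this event $\|R_s\|\le4n$ by (5). This proves (7).

### B.3 The potential outside the subspaces

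We first control unusually large blocks. Let $j=\lceil L\rceil+2$ and $\Lambda=e(\mathbb E\|G_1^\top G_1\|^j)^{1/j}$. Then $b\le\Lambda\le Cp$ by Lemma 3. Conditional Jensen gives, for every $s$,
$$\sum_i\mathbb E\big[\|K_{i,s}\|^2\mathbf 1_{\|K_{i,s}\|>\Lambda}\big]\le N\Lambda^2e^{-j}\le\Lambda^2,\qquad \mathbb E\max_i\|K_{i,s}\|^2\le2\Lambda^2. \tag{8}$$

Put $\Phi_s=\sum_if(K_{i,s})$, and define
$$a_s=\mathbb E\|Q_s\Phi_sQ_s\|,\qquad \mu_s=\|Q_s\,\mathbb E[\Phi_s\mid\mathcal F_{s-1}]\,Q_s\|.$$
We have $\mathbb E[\Phi_s\mid\mathcal F_{s-1}]=\Phi_{s-1}+R_s$. Since the subspaces are nested, (7) gives $\mathbb E\mu_s\le a_{s-1}+Cm$.

The projector $Q_s$ is $\mathcal F_{s-1}$-measurable. Apply Lemma 1(a) conditionally on $\mathcal F_{s-1}$, and then use Minkowski's inequality and (8):
$$\sqrt{a_s}\le\sqrt{\mathbb E\mu_s}+C\sqrt{pL}\le\sqrt{a_{s-1}}+C\sqrt{mL}.$$
Since $a_0=0$, it follows that
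$$\mathbb E\mu_s\le Ck^2mL. \tag{9}$$

### B.4 The score outside the subspaces

Let $D_{i,s}=Q_s(K_{i,s}-K_{i,s-1})Q_s$. Given $\mathcal F_{s-1}$, these matrices are independent and centered, and
$$\mathbb E[D_{i,s}^2\mid\mathcal F_{s-1}]\preceq Q_s\,\mathbb E[(K_{i,s}-K_{i,s-1})^2\mid\mathcal F_{s-1}]\,Q_s\preceq Q_s\,\mathbb E[(K_{i,s}-bI)^2\mid\mathcal F_{s-1}]\,Q_s.$$
By (2), every $K\succeq0$ satisfies
$$(K-bI)^2\preceq2\Lambda f(K)+\|K\|^2\mathbf 1_{\|K\|>\Lambda}\,I.$$
With (8) and (9), this gives
$$\mathbb E\Big\|\sum_{i\notin\mathcal J}\mathbb E[D_{i,s}^2\mid\mathcal F_{s-1}]\Big\|\le2\Lambda\,\mathbb E\mu_s+\Lambda^2\le Ck^2mpL.$$
Lemma 1(b), applied conditionally, and (8) now yield
$$\mathbb E\Big\|\sum_{i\notin\mathcal J}D_{i,s}\Big\|\le CkL\sqrt{mp}.$$

For $t\le s$ we have $Q_s=Q_sQ_t$. Therefore
$$Q_s\sum_{i\notin\mathcal J}(K_{i,s}-bI)\,Q_s=\sum_{t\le s}Q_s\Big(\sum_{i\notin\mathcal J}D_{i,t}\Big)Q_s,$$
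and this matrix has expected norm at most $Ck^2L\sqrt{mp}$. Since $Q_s$ is $\mathcal H_s$-measurable, Property 3 follows from (3), (4) and Jensen's inequality. $\square$

## C Proofs of the lower bounds

### C.1 The first stage

When the signal is strong, a block cannot identify its own residuals in the first stage. The next lemma quantifies this.

**Lemma 5.** *Let $X\in\mathbb R^{b\times p}$, $w\in\mathbb R^p$ and $\epsilon\in\mathbb R^b$ be independent standard Gaussians, and let $y=Xw+\epsilon$. If $M=M(X,y)$ takes at most $2^B$ values, then*
$$\mathbb E\|\mathbb E[X^\top\epsilon\mid M,w]\|^2\le C(p+B).$$

*Proof.* Given $(X,y)$, draw $w_1,\dots,w_b$ independently from the posterior of $w$. Let $W$ have these columns, and let $E=y\mathbf 1^\top-XW$ be the matrix of their residuals. Let $\mathcal G$ be generated by $(W,E,y,XX^\top)$. Each triple $(X,y,w_j)$ has the original law, so Jensen's inequality gives
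$$b\,\mathbb E\|\mathbb E[X^\top\epsilon\mid M,w]\|^2\le\mathbb E\|\mathbb E[X^\top E\mid M,\mathcal G]\|_F^2. \tag{10}$$

*Size of the residuals.* Given $(X,y)$, the columns of $E$ are independent Gaussians with mean $\bar\epsilon=(I+XX^\top)^{-1}y$ and a common covariance at most $I$. Given $X$, the vector $\bar\epsilon$ is $\mathcal N(0,(I+XX^\top)^{-1})$. The trace of this covariance is always at most $b$. By Lemma 3 and $b\le p/4$, it is at most $4$ with failure probability $2e^{-cp}$. Thus $\mathbb E\|\bar\epsilon\|^4\le C$, and Lemma 3 gives
$$\mathbb E\|E\|^4\le Cb^2,\qquad \mathbb E\|X\|^4\le Cp^2. \tag{11}$$

Let $P$ project onto the column space of $W$. We split $X^\top E$ into $PX^\top E$ and $(I-P)X^\top E$.

*The part inside the column space.* Given $(X,y,E)$, the projections of the $w_j$ onto $\ker X$ are independent standard Gaussians in dimension $p-b$. So, with conditional failure probability $2e^{-cp}$, we have $\|Wu\|\ge\sqrt p\,\|u\|/4$ for all $u$.

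If $u\perp\mathbf 1$, then $XWu=-Eu$. On the event just described, $X$ therefore has norm at most $4\|E\|/\sqrt p$ on a subspace of codimension one in the range of $P$. Hence
$$\|XP\|_F^2\le\|X\|^2+16b\|E\|^2/p.$$
Off that event, use $\|XP\|_F^2\le b\|X\|^2$. With (11), we get
$$\mathbb E\|PX^\top E\|_F^2\le\mathbb E\big[\|E\|^2\|XP\|_F^2\big]\le Cbp. \tag{12}$$

*The orthogonal part.* For orthogonal $O$, the map $(X,W)\mapsto(XO^\top,OW)$ preserves the joint law and fixes $(E,y,XX^\top)$. Given $\mathcal G$, the matrix $\xi=(I-P)X^\top E$ is therefore invariant in law under orthogonal maps of the range of $I-P$.

A Haar orthogonal matrix $O$ in dimension $d$ satisfies $\mathbb Ee^{\langle A,O\rangle}\le e^{C\|A\|_F^2/d}$. Indeed, $O$ is the polar factor of a standard Gaussian matrix $Z$, with $\mathbb E[Z\mid O]=\kappa O$ for some $\kappa\ge c\sqrt d$, and Jensen's inequality applies. Consequently, for every matrix $F$,
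$$\mathbb E[e^{\langle F,\xi\rangle}\mid\mathcal G]\le\exp\big(C\|X\|^2\|E\|^2\|F\|_F^2/p\big).$$
The norms $\|X\|$ and $\|E\|$ are $\mathcal G$-measurable. Lemma 4(b), applied conditionally, and (11) give
$$\mathbb E\|\mathbb E[\xi\mid M,\mathcal G]\|_F^2\le CbB.$$
Combining this with (10) and (12) proves the lemma. $\square$

### C.2 The priors

We bound a Bayes error probability, so we may fix the scheme's randomness. Let $\chi(t)=\min\{1,(2-4t)_+\}$ and $0<a\le\frac12$. Draw a symmetric matrix $\Sigma$ and a vector $\gamma\in\mathbb R^p$ independently, with densities
$$\pi_1(\Sigma)\propto e^{-C_1p\|\Sigma-I\|_F^2}\,\chi(\|\Sigma-I\|),\qquad \pi_2(\gamma)\propto e^{-C_1p\|\gamma\|^2/a^2}\,\chi(\|\gamma\|/a).$$
Choose the absolute constant $C_1$ so large that, under each Gaussian factor alone, the cutoff equals $1$ with probability at least $\frac12$.

Both densities are Lipschitz. They are supported on $\|\Sigma-I\|\le\frac12$ and $\|\gamma\|\le a/2$. Under either one, $\mathbb E[|\chi'|/\chi]\le8$. Hence
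$$\mathbb E\|\nabla\ln\pi_1\|\le Cp,\qquad \mathbb E\|\nabla\ln\pi_2\|\le Cp/a. \tag{13}$$

Put $v=\Sigma^{-1}\gamma$, so that $\|v\|\le a$. We use two priors for $w_0$.

- **Strong signal (Theorem 1).** Take $a=\frac12$. Given $(\Sigma,\gamma)$, draw $w_0\sim\mathcal N(0,\Sigma^{-1})$ and set $\theta=w_0-v$.
- **General signal (Theorem 2).** Take $a=\min\{\sqrt\rho,\frac12\}$, $\theta=0$ and $w_0=v$.

In both cases $w_0=\theta+v$, and $(x,\ y-\theta^\top x)$ has covariance
$$S=\begin{pmatrix}\Sigma&\gamma\\ \gamma^\top&1+\gamma^\top\Sigma^{-1}\gamma\end{pmatrix},\qquad \tfrac14I\preceq S\preceq2I. \tag{14}$$
The hypotheses of either theorem imply $m\ge\max\{p,\sqrt{nb}\}$ and $n\le mp$. So Theorem 5 applies conditionally on $(\Sigma,\gamma,\theta)$.

Define one more subspace, $U_{k+1}=U_k+\operatorname{span}(\widehat w-\theta)$. For $0\le s\le k$, the subspace $U_{s+1}$ is then a function of $(\theta,\mathcal H_s)$. Put
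$$d_s=\|Q_sv\|,\qquad \mathcal E=\{\dim U_k\le p/2\}.$$
We have $\mathbb P(\mathcal E)\ge0.9$ and
$$\|\widehat w-w_0\|\ge d_{k+1}. \tag{15}$$

Let $\psi_s$ be the joint density of $(\Sigma,\gamma,\theta,\mathcal H_s)$, with $\theta$ omitted for the general prior. It is the product of $\pi_1$, $\pi_2$, the likelihood of $\mathcal H_s$ and, for the strong prior, the factor
$$g\propto(\det\Sigma)^{1/2}\exp(-w_0^\top\Sigma w_0/2),\qquad w_0=\theta+\Sigma^{-1}\gamma.$$
In the coordinates $(\Sigma,\gamma,\theta)$,
$$\nabla_\Sigma\ln g=\tfrac12\big(\Sigma^{-1}-w_0w_0^\top+w_0v^\top+vw_0^\top\big),\qquad \nabla_\gamma\ln g=-w_0. \tag{16}$$
Both gradients have expected norm at most $Cp$. For the general prior, set $g=1$.

### C.3 Progress in one stage

**Lemma 6.** *For $0\le s\le k$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}/d_{s+1}\big]\le\frac4p\,\mathbb E\|\nabla_\gamma\ln\psi_s\|. \tag{17}$$
*For $1\le s\le k$, with the convention $0/0=0$,*
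$$\mathbb E\big[\mathbf 1_{\mathcal E}\,d_s/d_{s+1}\big]\le D:=Ck^2L\sqrt{m/p}. \tag{18}$$

*Proof.* Fix $(\theta,\mathcal H_s)$ such that $\dim U_{s+1}\le p/2+1$. This condition holds on $\mathcal E$. The projectors $Q_s$ and $Q_{s+1}$ are now constants.

For $\eta>0$ and $t\in\{s,s+1\}$, define
$$\ell_t=\sqrt{d_t^2+\eta^2},\qquad z_t=\frac{Q_tv}{\ell_t},\qquad J_t=\frac{\partial z_t}{\partial v}=\frac{Q_t-z_tz_t^\top}{\ell_t}.$$
Then $\|z_t\|\le1$, $J_t\succeq0$ and $\|J_tv\|=d_t\eta^2/\ell_t^3\le1$. Since $\Sigma^{-1}\succeq\frac23I$,
$$\operatorname{tr}(J_{s+1}\Sigma^{-1})\ge\frac23\cdot\frac{p/2-2}{\ell_{s+1}}\ge\frac{p}{4\ell_{s+1}}. \tag{19}$$

As a function of $(\Sigma,\gamma)$, the density $\psi_s$ is Lipschitz and compactly supported. For a smooth vector field $V$ in either variable, integration by parts gives
$$\int\psi_s\operatorname{div}V=-\int\psi_s\langle V,\nabla\ln\psi_s\rangle. \tag{20}$$

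To prove (17), take $V=z_{s+1}$ as a field in $\gamma$. Its divergence is the left side of (19). Apply (20), integrate over the remaining variables, and let $\eta\downarrow0$ by monotone convergence.

To prove (18), hold $\gamma$ fixed and take the following field on symmetric matrices:
$$V(\Sigma)=-(z_{s+1}z_s^\top+z_sz_{s+1}^\top).$$
Let $(B_\alpha)$ be a Frobenius-orthonormal basis of the symmetric matrices. We have $\partial_\alpha v=-\Sigma^{-1}B_\alpha v$, and $\sum_\alpha B_\alpha AB_\alpha=\frac12((\operatorname{tr}A)I+A^\top)$ for every matrix $A$. Thus
$$\begin{aligned}
\operatorname{div}V&=2\sum_\alpha\big(z_s^\top B_\alpha J_{s+1}\Sigma^{-1}B_\alpha v+z_{s+1}^\top B_\alpha J_s\Sigma^{-1}B_\alpha v\big)\\
&=\operatorname{tr}(J_{s+1}\Sigma^{-1})\,z_s^\top v+\operatorname{tr}(J_s\Sigma^{-1})\,z_{s+1}^\top v+z_s^\top\Sigma^{-1}J_{s+1}v+z_{s+1}^\top\Sigma^{-1}J_sv.
\end{aligned}$$
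The second term is nonnegative, and each of the last two is at least $-2$. By (19),
$$\operatorname{div}V\ge\frac p4\cdot\frac{d_s^2}{\ell_s\ell_{s+1}}-4. \tag{21}$$

By (14), changing $\Sigma$ at fixed $\gamma$ leaves the off-diagonal block of $S$ unchanged. So
$$\nabla_\Sigma\ln\psi_s=\nabla\ln\pi_1+\nabla_\Sigma\ln g+\Xi_s^{XX}-\Xi_s^{YY}vv^\top.$$
Both $z_s$ and $z_{s+1}$ lie in the range of $Q_s$, which gives
$$|\langle V,\nabla_\Sigma\ln\psi_s\rangle|\le2\|Q_s(\nabla_\Sigma\ln\psi_s)Q_s\|.$$
By (13), (16), Theorem 5 and $n\le mp$, the right side has expectation at most $Ck^2L\sqrt{mp}$. Insert this and (21) into (20), integrate over the remaining variables, and let $\eta\downarrow0$. $\square$

### C.4 Proof of Theorem 1

Use the strong prior. Let $M_i$ be the first message of block $i$, and let $B_i$ be its length. The gradient $\nabla_\gamma\ln\psi_1$ has three parts.

1. The factors $\pi_2$ and $g$ contribute expected norm at most $Cp$, by (13) and (16).
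2. The pilot contributes norm at most $3\|\Xi_0\|$, by (14). Its expectation is at most $C\sqrt{mpL}$, by (3).
3. The remaining blocks contribute
$$\Sigma^{-1}\sum_{i\notin\mathcal J}\mathbb E[\mathbf X_i^\top\epsilon_i\mid M_i,\Sigma,w_0].$$

Given the parameters and $\mathcal J$, the summands in the third part are independent and centered. Given $\Sigma$, both $\mathbf X_i\Sigma^{-1/2}$ and $\Sigma^{1/2}w_0$ are standard Gaussian, so Lemma 5 applies. The third part therefore has second moment at most
$$C\sum_i(p+B_i)\le C(Np+mp)\le Cmp.$$

By (17) with $s=1$, we get $\mathbb E[\mathbf 1_{\mathcal E}/d_2]\le D$, after enlarging the constant in $D$. Together with (18), this shows by induction that $d_2,\dots,d_{k+1}$ are almost surely positive on $\mathcal E$. On that event,
$$\frac1{d_{k+1}}=\frac1{d_2}\prod_{s=2}^k\frac{d_s}{d_{s+1}}.$$
There are $k$ factors. The arithmetic–geometric mean inequality gives $\mathbb E[\mathbf 1_{\mathcal E}\,d_{k+1}^{-1/k}]\le D$. By Markov's inequality, $d_{k+1}\ge(2D)^{-k}$ with probability at least $0.9-0.5=0.4$.

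Since $\mathbb E\|w_0\|^2\le2p$, we have $\|w_0\|^2\le20p$ with probability at least $0.9$. By (15), with probability at least $0.3$ the parameters belong to (1) and
$$\|\widehat w-w_0\|^2\ge(2D)^{-2k}=\Big(\frac{p}{Ck^4L^2m}\Big)^k.$$
This proves the second term of the bound.

The first term is the classical lower bound $c\min\{\rho,p/n\}$ for estimators that see all the data and know $\Sigma=I$. It follows from the van Trees inequality [16]. $\square$

### C.5 Proof of Theorem 2

Use the general prior, which is supported on (1). Now $qn\le2nbL/m\le2pL$, so (3) gives $\mathbb E\|\Xi_0\|\le Cp\sqrt L$. By (13) and (17) with $s=0$,
$$\mathbb E[\mathbf 1_{\mathcal E}/d_1]\le C\sqrt L/a.$$
Applying (18) for $s=1,\dots,k$ and the arithmetic–geometric mean inequality gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}(d_1/d_{k+1})^{1/k}\big]\le D.$$
By Markov's inequality, with probability at least $0.9-0.1-0.5$ we have both $d_1\ge ca/\sqrt L$ and $d_{k+1}\ge(2D)^{-k}d_1$. Since $a^2\ge\min\{\rho,1\}/4$, inequality (15) gives the second term. The first term is again the full-data bound. $\square$

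## D Proofs of the upper bounds

Use the first $n_{\rm subs}=\lfloor\min\{m/(C_2L),\ n/4\}\rfloor$ rows, where $C_2$ is a large constant. The hypotheses make $n_{\rm subs}/p$ at least a large constant. We first ignore rounding, and treat it in Section D.3.

### D.1 Proof of Theorem 3

By Lemma 3, with failure probability $4e^{-p}$, both $\widehat\Sigma_{\rm subs}$ and $\mathbf X^\top\mathbf X/n$ are within $C\sqrt{p/n_{\rm subs}}$ of $\Sigma$. On this event, $\Gamma=I-\widehat\Sigma_{\rm subs}^{-1}\mathbf X^\top\mathbf X/n$ satisfies $\|\Gamma\|^2\le Cp/n_{\rm subs}\le\frac14$. The normal equations give
$$\widehat w_s-\widehat w_{OLS}=\Gamma(\widehat w_{s-1}-\widehat w_{OLS}).$$

Given such an $\mathbf X$, the mean squared errors of $\widehat w_{OLS}$ and $\widehat w_{FS}$ are at most $Cp/n$ and $Cp/n_{\rm subs}$. Starting from FS, the final mean squared error is therefore at most $Cp/n+(Cp/n_{\rm subs})^k$.

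CovS is one step of the same recursion from $\widehat w=0$. Starting from it gives at most $Cp/n+C\rho(Cp/n_{\rm subs})^k$.

If $n_{\rm subs}=\lfloor n/4\rfloor$, the second term in either bound is at most $Cp/n$. Otherwise $p/n_{\rm subs}\le CLp/m$. $\square$

### D.2 Proof of Theorem 4

Condition on the subsample, and suppose $\|\widehat\Sigma_{\rm subs}-\Sigma\|\le C\sqrt{p/n_{\rm subs}}$. Put $e=w_0-\widehat w_{FS}$. At least $N/2$ independent blocks publish in stage 2. Within each block, $g$ and $A$ are independent, so each published vector has mean
$$(2I-\widehat\Sigma_{\rm subs}^{-1}\Sigma)\,\widehat\Sigma_{\rm subs}^{-1}\Sigma e=e-(I-\widehat\Sigma_{\rm subs}^{-1}\Sigma)^2e.$$
The squared bias is thus at most $C(p/n_{\rm subs})^2\|e\|^2$.

Gaussian fourth moments give
$$\mathbb EA^2=(1+1/h)\Sigma^2+(\operatorname{tr}\Sigma)\Sigma/h\preceq C(p/b)I,\qquad \mathbb E\|g\|^2\le C(p/b)(1+\|e\|^2).$$
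Each published vector therefore has second moment at most $C(p/b)^2(1+\|e\|^2)$. Their average has variance at most $Cp^2(1+\|e\|^2)/(nb)$. Given the subsampled covariates, $\mathbb E\|e\|^2\le Cp/n_{\rm subs}$. Adding the squared bias and the variance proves the bound. $\square$

### D.3 Rounding and exceptional events

Clip each published number at $\pm n^{C_3}$ and round it to a multiple of $n^{-C_3}$, for a large constant $C_3$. This uses $O(L)$ bits per number. The total is $O((n_{\rm subs}+kN)pL)$ bits, which is at most $mp$ under the stated hypotheses.

With failure probability $Ce^{-cp}$, the covariance estimates above hold and $\|\epsilon\|^2\le4n$. On this event all published quantities are bounded by a fixed power of $n$, so nothing is clipped. For large $C_3$, rounding changes each update by at most $1/n$. These errors sum to at most $C/n$, because Algorithm 1 contracts by a factor of at least $2$ per stage and Algorithm 2 has only two stages.

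Projection onto $\|w\|^2\le\rho$ never increases the Euclidean error. It limits the contribution of the exceptional event to $C\rho e^{-cp}$, which is at most $Cp/n$ since $\rho\le n^2$ and $n\le e^{\sqrt p}$. This completes the proofs of Theorems 3 and 4. $\square$
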